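# Randomization Regions for the Private Tukey Median: Nearly Free in the Plane, Polynomially Costly from Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) statistic is hard to act on without a bound on how far the noise has moved it. For the median, a randomization interval gives such a bound cheaply: it covers the true median, and all of its points have nearly the right rank. We determine whether this remains true when records have $d$ attributes. Call the *slack* of a region the largest amount by which the Tukey depth of one of its points falls short of the maximum. For every fixed $d\ge2$, the optimal slack of an $\epsilon$-DP region covering the Tukey median of $n$ records is, up to logarithmic factors,

$$\frac1\epsilon\,(\epsilon n)^{\frac{d-2}{2d-2}}.$$

The slack is therefore polylogarithmic in the plane and of order $n^{1/4}$ in three dimensions, although a single private point with logarithmic depth error exists in every fixed dimension. Our mechanism, TangentRR, satisfies pure DP and runs after any estimate has been released. The matching lower bound allows approximate DP and non-convex regions.

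## 1 Introduction

Differential privacy [1] lets a database answer statistical queries while protecting individual records. An analyst who receives a noisy answer also needs to know which true answers are consistent with it. For a count, this follows from the public noise distribution. For a median, the noise depends on the data, so the error bound must itself be computed privately.

Sun et al. [2] gave such bounds for the median. Humphries et al. [3] named them *randomization intervals* (RIs), showed how to compute one after the median is released, and proposed extending the idea to other statistics. In both works, the points of the interval meet the rank guarantee of the private median up to a constant factor. In one dimension, bounding the error is thus no harder than estimating.

In this work, we study the same question for the standard multivariate median, the Tukey median [4], where rank is replaced by halfspace depth. A nearly deepest point can be found privately with logarithmic error [5, 6]. A region is more demanding, because it must cover the median and exclude shallow points in all directions at once.

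To our knowledge, the best available method is to release every halfspace count by generic query release [7, 8, 9], which gives slack about $\sqrt n$. That route can never give polylogarithmic slack, since halfspace counts require error $n^{1/4}$ even in the plane [10].

We introduce TangentRR, which releases only the counts of halfspaces tangent to its current region and handles all other halfspaces with coarse estimates. We then prove that it is optimal in every fixed dimension. Table 1 summarizes the results.

| Dimension | One deep point | Region by generic query release | Barrier for releasing all halfspace counts | **Optimal region (this work)** |
|---|---|---|---|---|
| $2$ | $1$ | $n^{1/2}$ | $n^{1/4}$ | $1$ |
| $3$ | $1$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4}$ |
| $d$ | $1$ | $n^{1/2}$ | $n^{\frac12-\frac1{2d}}$ | $n^{\frac12-\frac1{2d-2}}$ |

*Table 1: Error in records for constant $\epsilon$, with logarithmic factors omitted.*

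The lower bound also shows that the classical duality between tests and confidence sets fails under privacy. Any one candidate for the median can be tested privately with slack $O(1/\epsilon)$. From dimension three on, no private set comes close to these tests, even if it is judged one candidate at a time.

## 2 Background

A dataset $D$ is a multiset of $n$ records from $U=\{0,\dots,N\}^d$, and $D(S)$ is the number of records in $S$. Neighbouring datasets differ by replacing one record.

**Definition 1 (Differential Privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbours $D,D'$ and all events $O$. It is $\epsilon$-DP if $\delta=0$.

**Definition 2 (Exponential Mechanism [11]).** For a utility $u$ of sensitivity $s$ on a finite set $Y$, this mechanism samples $y$ with probability proportional to $\exp(\epsilon u(D,y)/2s)$.

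It is $\epsilon$-DP, and with probability at least $1-\beta$ it loses at most $(2s/\epsilon)\ln(|Y|/\beta)$ in utility.

Throughout, $d\ge2$ is fixed, $0<\epsilon\le1$ and $0<\beta<1/2$. Constants may depend on $d$. We write $L=\ln(2nN/(\epsilon\beta))$, and $\tilde O(\cdot)$ hides a factor $L^{O(1)}$. We use two known results.

**Fact 1 (Zou [9, Theorem 2]; see also Fitzsimons [8]).** Fix $k$ functions from a universe of size $u\ge2$ to $[-1,1]$. There is an $\epsilon$-DP mechanism that maps a histogram $x$ of $m$ records to a nonnegative measure $\mu$. With probability at least $1-\beta$, each of the functions $f$ satisfies
$$|\langle f,x-\mu\rangle|=O\Big(\sqrt{m\ln(2u/\beta)\ln(2k)/\epsilon}\Big).$$

**Fact 2 (Aronov, Pellegrini and Sharir [12]).** In an arrangement of $m$ hyperplanes in general position in $\mathbb R^d$, the boundary of any convex set meets $O(m^{d-1}\log 2m)$ cells.

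### 2.1 Problem Setup

The *Tukey depth* $\mathrm{TD}(D,y)$ is the minimum of $D(h)$ over closed halfspaces $h\ni y$. It has sensitivity one. Let $\kappa^*(D)$ be its maximum over $y\in\mathbb R^d$, and call each maximizer a *median*. The *depth region* $T_\kappa=\{y:\mathrm{TD}(D,y)\ge\kappa\}$ is convex.

**Definition 3 (Randomization Region).** A mechanism outputs a *randomization region with slack $\Delta$* if it returns a point $o$ and a set $K\subseteq\mathbb R^d$ such that, for every $D$, with probability at least $1-\beta$:

- $K$ contains $o$ and every median of $D$;
- every point of $K$ has depth at least $\kappa^*(D)-\Delta$.

For $d=1$, this is an RI with its quality measured in rank, as in the analyses of [2, 3]. The rate we will establish is
$$E_d(n,\epsilon)=\frac1\epsilon(1+\epsilon n)^{\frac{d-2}{2d-2}}.$$

## 3 TangentRR

Like PostRI [3], the mechanism has two stages. It spends $\epsilon_1$ on the median and then $\epsilon_2$ on the region.

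### 3.1 Median Mechanism

The first stage is standard (cf. [5, 6]). For an integer $1\le\kappa\le n$, the region $T_\kappa$ is the intersection of the convex hulls of all collections of $n-\kappa+1$ records. These hulls are described by linear inequalities with integer coefficients of size $(2N)^{O(1)}$. By Cramer's rule, a single public set $Y$ of size $(2N)^{O(1)}$ therefore contains the vertices of all such regions for all datasets.

In particular, $Y$ always contains a median. The exponential mechanism on $Y$ with utility $\mathrm{TD}$ returns, with probability at least $1-\beta$, a point $o$ with
$$\mathrm{TD}(D,o)\ge\kappa^*(D)-O\big(\ln(2N/\beta)/\epsilon_1\big).\tag{1}$$

### 3.2 Region Mechanism Design

A noisy lower bound $\kappa$ on the depth of $o$ reduces the task to the following one.

> **Simplified Randomization Region Problem.** Given an integer $\kappa$, privately output a convex set $K$ with $T_\kappa\subseteq K\subseteq T_{\kappa-\Delta}$.

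Suppose that we already have a solution $K$ with a large slack $\Gamma$. Any halfspace $h$ that meets $K$ splits into two parts: the parallel halfspace that just touches $K$, and a strip. We treat them differently.

The tangent part contains a point of $K$, so it holds at least $\kappa-\Gamma$ records. If $D(h)\le\kappa$, which is the case that matters, the strip holds at most $\Gamma$ records. Estimating strips with constant *relative* error is then enough to halve the slack. This costs only a polylogarithmic additive error.

The tangent halfspaces need accurate counts. However, they form a family with $d-1$ parameters, and convexity ensures that they cut a point set in about as few ways as halfspaces in $\mathbb R^{d-1}$ do. We show that they can be counted with error $\tilde O(E_d)$. Repeating the halving step $\log_2 n$ times gives the following.

**Theorem 1.** *For every integer $\kappa$, there is an $\epsilon$-DP mechanism that outputs a convex set $K$ such that, with probability at least $1-\beta$,*
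$$T_\kappa\subseteq K\subseteq T_{\kappa-\Delta},\qquad \Delta=\tilde O(E_d(n,\epsilon)).$$

**Theorem 2.** *There is an $\epsilon_2$-DP mechanism that takes any previously released point $o$ and outputs a convex set $K$. With probability at least $1-\beta$, the set $K$ contains every point at least as deep as $o$, and all points of $K$ have depth at least $\mathrm{TD}(D,o)-\tilde O(E_d(n,\epsilon_2))$.*

*With $o$ from Section 3.1 and $\epsilon_1=\epsilon_2=\epsilon/2$, this gives an $\epsilon$-DP randomization region with slack $\tilde O(E_d(n,\epsilon))$.*

The proofs are in Appendices A.1–A.3.

### 3.3 Hyperparameter Selection

The first parameter is the budget split. Since $E_d(n,\eta\epsilon)\le E_d(n,\epsilon)/\eta$ for $\eta\le1$, we may take $\epsilon_2=\epsilon/L$ without changing the rate. The median then keeps all but a vanishing share of the budget.

The second parameter is a resolution $t$. The mechanism counts a net of tangent halfspaces that differ by about $t$ records, at a noise cost of $(n/t)^{(d-2)/2}/\epsilon$. Passing from the net to all tangent halfspaces costs $\sqrt{t/\epsilon}$. Both costs are at most $E_d(n,\epsilon)$ when
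$$t=\frac1\epsilon(1+\epsilon n)^{\frac{d-2}{d-1}}.\tag{2}$$

## 4 A Matching Lower Bound

The lower bound needs much less than Definition 3. Coverage is required only when the median is unique, and shallow points need only be excluded one at a time.

**Theorem 3.** *For every $d\ge2$ there is $c>0$ with the following property. Let $\delta\le c\epsilon$, $\epsilon n\ge1/c$ and $N\ge n^7$. Suppose an $(\epsilon,\delta)$-DP mechanism outputs a set $K$ such that, for all $D$ and all $y\in U$:*

1. *if $y$ is the unique median of $D$, then $\Pr[y\in K]\ge0.9$;*
2. *if $\mathrm{TD}(D,y)<\kappa^*(D)-\Delta$, then $\Pr[y\in K]\le0.1$.*

*Then $\Delta\ge c\,E_d(n,\epsilon)$.*

The proof, in Appendix A.4, builds a dataset whose depth function has a flat top, with about $\epsilon n$ public test points near its edge. A test point stays on the top exactly when a certain signed sum of private values is nonnegative.

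If the sum is nonnegative, moving two records makes the test point the unique median, so privacy forces $K$ to contain it fairly often. If the sum is very negative, $K$ must usually exclude it. A region with small slack thus leaks the signs of too many sums. In the plane these sums have only constantly many terms, which is why the obstruction begins in dimension three.

## 5 Concluding Remarks

Theorems 2 and 3 determine, up to logarithmic factors, the cost of bounding the error of a private Tukey median in every fixed dimension. The bound is nearly as accurate as the estimate exactly when $d\le2$.

The results are information-theoretic and worst-case. TangentRR as described is not efficient, and we have not optimized its logarithmic factors. A fast planar version is the natural next step.

## A Proofs

Each mechanism below makes $\tilde O(1)$ calls to private subroutines. We describe every call with budget $\epsilon$ and failure probability $O(\beta)$, and analyze accuracy on the event that all calls succeed. Dividing $\epsilon$ and $\beta$ by $\tilde O(1)$ then gives the stated guarantees, by basic composition and a union bound. Privacy never depends on the success of an earlier call.

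### A.1 Two Counting Tools

The first tool is a pure-DP version of the relative-error guarantee of Ghazi et al. [13]. We keep their ideas of merging violated queries and shrinking an active set.

**Lemma 4.** *Let $Q$ be a family of subsets of $U$ with $\ln|Q|=O(L)$, and let $0<\zeta\le1$. An $\epsilon$-DP mechanism outputs a measure $\mu\ge0$ such that, with probability at least $1-\beta$,*
$$|\mu(q)-D(q)|\le\zeta D(q)+\tilde O(1/(\epsilon\zeta))\quad\text{for all }q\in Q.$$

*Proof.* We work in phases. A phase starts with a public set $V$ and an integer $m\ge D(V)$, initially $U$ and $n$. Replace each record outside $V$ by a dummy symbol. Fix an order in which the dummy comes last, and let $x$ be the histogram of the first $m$ records. Neighbouring datasets always give equal or neighbouring histograms. When $D(V)\le m$, the histogram $x$ agrees with $D$ on $V$.

Let $\ell=\lfloor c\zeta^2\epsilon m/L^2\rfloor$ for a small constant $c$. If $\ell=0$, apply Fact 1 to the sets $q\cap V$, keep the resulting measure on $V$, and stop. The error is $O(L\sqrt{m/\epsilon})=O(L^2/(\epsilon\zeta))$.

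Otherwise, consider lists $g=((\sigma_1,q_1),\dots,(\sigma_k,q_k))$ with $\sigma_i=\pm1$, $q_i\in Q$ and length $0\le|g|=k\le\ell$. Put $S_g=V\cap\bigcup_iq_i$. View $g$ as the function that is zero outside $S_g$ and equals $\sigma_i$ at $u\in S_g$, where $q_i$ is the first set containing $u$. There are $e^{O(\ell L)}$ lists, so Fact 1 gives a measure $\mu$ with
$$|\langle g,x-\mu\rangle|=O(L\sqrt{\ell m/\epsilon})\le\zeta m/8\quad\text{for all }g.$$

Select a list by the exponential mechanism with the utility
$$\langle g,x-\mu\rangle-\zeta x(S_g)-(\zeta m/\ell)|g|,$$
whose sensitivity is at most 3. The empty list has utility zero, so the selected list has utility at least $-O(\ell L/\epsilon)\ge-\zeta m/8$. Hence $x(S_g)\le m/4$ and $|g|\le\ell/4<\ell$.

Call a list of length less than $\ell$ *improvable* if appending one pair raises its utility by more than $(6/\epsilon)\ln(1/\beta)$. Such an extension is at least $1/\beta$ times as likely as the list, and distinct lists have distinct extensions. The selected list is therefore improvable with probability at most $\beta$.

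If it is not improvable, then comparing it with its extensions by $(\pm1,q)$ shows that every set $q'=(q\cap V)\setminus S_g$ satisfies
$$|x(q')-\mu(q')|\le\zeta x(q')+\zeta m/\ell+(6/\epsilon)\ln(1/\beta)=\zeta x(q')+O(L^2/(\epsilon\zeta)).$$
Keep $\mu$ on $V\setminus S_g$, and start the next phase with $S_g$ and $\lfloor m/2\rfloor$. There are $O(\log 2n)$ phases, and the kept sets partition $U$. The sum of the kept measures has the claimed accuracy. ∎

The second tool applies Zou's input smoothing [9] to Gaussian noise.

**Lemma 5.** *Let $q_1,\dots,q_M\subseteq U$ with $\ln M=O(L)$, and suppose each point lies in at most $\Lambda$ of these sets. An $\epsilon$-DP mechanism estimates every $D(q_i)$ within $\tilde O(\sqrt\Lambda/\epsilon)$ with probability at least $1-\beta$.*

*Proof.* Let $p=\beta/|U|$, and let $\lambda(j)=\tanh(\epsilon/2)e^{-\epsilon|j|}$ be the discrete Laplace law. Independently for each histogram entry, add a sample from $\lambda$ with probability $p$. Compute the $M$ counts and add independent Gaussian noise of variance
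$$\sigma^2=2\Lambda J/\epsilon,\qquad J=\lceil(2/\epsilon)\ln(9/(p\epsilon^2))\rceil.$$
With probability at least $1-\beta$ no entry is perturbed, so accuracy follows from Gaussian tails.

For privacy, fix an output, one histogram entry, and the perturbations of all other entries. Let $F(j)$ be the Gaussian density of the output when the entry is shifted by $j$. Then $\ln F$ has a constant second difference, which lies in $[-\epsilon/(2J),0]$. After averaging over the entry's own perturbation, the density is
$$G(i)=(1-p)F(i)+p\sum_j\lambda(j)F(i+j).$$
The sum changes by a factor of at most $e^\epsilon$ from $i=0$ to $i=1$. So if $F(1)\le e^{2\epsilon}F(0)$, then $G(1)\le e^{2\epsilon}G(0)$.

Otherwise, the next $J$ increments of $\ln F$ are each at least $3\epsilon/2$. Using $\tanh(\epsilon/2)\ge\epsilon/3$, we get
$$G(0)\ge p\lambda(J+1)F(J+1)\ge(p\epsilon/9)e^{\epsilon J/2}F(1)\ge F(1)/\epsilon.$$
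Thus $G(1)\le(\epsilon+e^\epsilon)G(0)\le e^{2\epsilon}G(0)$ in this case too. The same argument bounds $G(-1)$. A replacement changes two entries, so the mechanism is $4\epsilon$-DP, and we rescale $\epsilon$. ∎

### A.2 Counting Tangent Halfspaces

For a nonempty polytope $K$, a *tangent halfspace* is a set $\{z:\langle\theta,z\rangle\ge\max_{y\in K}\langle\theta,y\rangle\}$ with $\theta\ne0$.

**Lemma 6.** *The tangent halfspaces of $K$ cut out $O(k^{d-1}\log2k)$ subsets of any $k$ points.*

*Proof.* Scale $\theta$ so that some coordinate is $\pm1$, and treat the $2d$ cases separately. In each case the pairs $(\theta,c)$ form a copy of $\mathbb R^d$. The tangent halfspaces correspond to the graph of the convex function $c=\max_{y\in K}\langle\theta,y\rangle$. A point $p$ belongs to the halfspace exactly when $(\theta,c)$ is on or below the hyperplane $c=\langle\theta,p\rangle$.

Choose one witness on the graph for each subset. Raise the $k$ hyperplanes slightly, and then perturb them into general position. The witnesses now lie in distinct cells, and Fact 2 applies. ∎

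**Lemma 7.** *For any public nonempty polytope $K$, an $\epsilon$-DP mechanism estimates the counts of all tangent halfspaces within $\tilde O(E_d(n,\epsilon))$ with probability at least $1-\beta$.*

*Proof.* Let $Q$ be the family of intersections of tangent halfspaces with $U$, so that $\ln|Q|=O(L)$. Take $t$ from (2) and put $\zeta=(\epsilon t)^{-1/2}\le1$. With this $\zeta$, Lemma 4 has error $\tilde O(E_d)$ on every query set holding $\tilde O(t)$ records.

We again work in phases, with a public set $V$ and a bound $m\ge D(V)$, starting from $U$ and $n$. Within a phase, all sets are intersected with $V$. If $m\le t$, apply Lemma 4 to $Q$ and stop. Otherwise, take the following steps.

*Step 1: nets.* Apply Lemma 4 with relative error $1/2$ to $V$ and to all symmetric differences $q\triangle q'$. Let $\nu$ be the resulting measure, restricted to $V$. Since $m>t\ge1/\epsilon$, we have $\nu(V)\le\bar m$ for a public $\bar m$ with $m\le\bar m=\tilde O(m)$. Moreover, for $s\ge t$,
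$$\nu(q\triangle q')\le s\quad\Longrightarrow\quad D(q\triangle q')=\tilde O(s).\tag{3}$$

For $s=t,2t,4t,\dots$, up to the first value that is at least $\bar m$, choose a maximal subfamily $Q_s$ whose pairwise distances $\nu(q\triangle q')$ exceed $s$. The last subfamily has one member. We claim that
$$|Q_s|=\tilde O((m/s)^{d-1}).$$
This is clear if $s\ge\nu(V)$, since then $|Q_s|=1$ and $s\le2\bar m$. Otherwise, draw $k=\lceil2(\bar m/s)\ln(2|Q|)\rceil$ points from $\nu/\nu(V)$. Two given members of $Q_s$ agree on all these points with probability at most $(2|Q|)^{-2}$. Some sample therefore distinguishes all members, and Lemma 6 gives the claim.

*Step 2: links.* At every level except the last, give each $q\in Q_s$ a parent $q'\in Q_{2s}$ at distance at most $2s$. One exists by maximality. Call $q\setminus q'$ and $q'\setminus q$ *links*, and count the member of the last subfamily as a link too. By (3), the counts of all links add up to at most
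$$\sum_s\tilde O\big((m/s)^{d-1}s\big)\le m\Lambda/2$$
for a public $\Lambda=\tilde O((n/t)^{d-2})$. Let $V'$ be the public set of points lying in more than $\Lambda$ links. Then $D(V')\le m/2$.

*Step 3: counts on $V\setminus V'$.* Restrict all sets to $V\setminus V'$. Lemma 5 estimates every link within $\tilde O(\sqrt\Lambda/\epsilon)=\tilde O(E_d)$. The indicator of each member of $Q_t$ is a signed sum of $\tilde O(1)$ link indicators, so its count is also known within $\tilde O(E_d)$.

Every $q\in Q$ is within distance $t$ of some $q_0\in Q_t$. By (3), the sets $q\setminus q_0$ and $q_0\setminus q$ hold $\tilde O(t)$ records. One call to Lemma 4 estimates all such sets within $\tilde O(E_d)$. We now have the count of every $q$ on $V\setminus V'$ within $\tilde O(E_d)$.

Continue with $V'$ and $m/2$. Adding the estimates from the $O(\log2n)$ phases proves the lemma. ∎

### A.3 Proofs of Theorems 1 and 2

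*Proof of Theorem 1.* Output $\mathbb R^d$ if $\kappa\le0$, and output $\emptyset$ if $\kappa>n$. Otherwise, apply Lemma 4 with $\zeta=1/4$ to all sets $(h\setminus h')\cap U$, where $h$ and $h'$ are closed halfspaces. There are $(2N)^{O(1)}$ such sets. Let $\mu$ be the output.

We maintain a polytope $K$ and a public number $\Gamma$ with
$$T_\kappa\subseteq K\subseteq T_{\kappa-\Gamma},\tag{4}$$
starting from $K=[0,N]^d$ and $\Gamma=n$. If $K$ becomes empty, we output it.

In each round, apply Lemma 7 to $K$. For a closed halfspace $h$ meeting $K$, let $h^K\subseteq h$ be the tangent halfspace with the same normal. Define $\hat D(h)$ as the estimate of $D(h^K)$ plus $\mu(h\setminus h^K)$. Since $h^K$ contains a point of $K$, (4) gives $D(h^K)\ge\kappa-\Gamma$. Hence, for a public $A=\tilde O(E_d)$,
$$|\hat D(h)-D(h)|\le A+\tfrac14D(h\setminus h^K)\le A+\tfrac14\big(D(h)-\kappa+\Gamma\big).\tag{5}$$

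Keep a point $y\in Y\cap K$ if $\hat D(h)\ge\kappa-A-\Gamma/4$ for every closed halfspace $h\ni y$. Let $K'$ be the convex hull of the kept points.

If $y$ is a vertex of $T_\kappa$, then $y\in Y\cap K$ and every $h\ni y$ has $D(h)\ge\kappa$. By (5), $y$ is kept. Thus $T_\kappa\subseteq K'$.

Conversely, suppose that $y$ is kept and that $h\ni y$ has $D(h)<\kappa$. Then (5) gives
$$D(h)\ge\hat D(h)-A-\Gamma/4\ge\kappa-2A-\Gamma/2.$$
Depth regions are convex, so (4) holds for $K'$ with $\Gamma'=2A+\Gamma/2$. After $\lceil\log_2n\rceil$ rounds, $\Gamma\le4A+1$. The data is accessed only through Lemmas 4 and 7, which proves privacy. ∎

*Proof of Theorem 2.* Release
$$\kappa=\big\lfloor\mathrm{TD}(D,o)+\mathrm{Lap}(2/\epsilon_2)-(2/\epsilon_2)\ln(2/\beta)\big\rfloor.$$
With probability at least $1-\beta/2$, we have $0\le\mathrm{TD}(D,o)-\kappa\le1+(4/\epsilon_2)\ln(2/\beta)$. Apply Theorem 1 with parameters $\epsilon_2/2$ and $\beta/2$. The last assertion follows from (1), after halving $\beta$ in both stages. ∎

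### A.4 Proof of Theorem 3

For $d=2$, put $\lfloor n/2\rfloor+1$ records at a point $y$ and the rest at another point $y'$. Then $y$ is the unique median. Move $k=\lfloor2/\epsilon\rfloor$ records from $y$ to $y'$. The depth of $y$ is now at least $2k-2\ge1/\epsilon$ below the maximum. Group privacy gives $\Pr[y\notin K]\le0.1e^2+ke^2\delta<0.9$, so condition 2 forces $\Delta\ge1/\epsilon$.

From now on $d\ge3$, and notation is local to this section. Let $r$ be a sufficiently large integer, chosen below, and put
$$t=r^{d-2},\qquad M=r^{d-1},\qquad R=8dr,\qquad\tau=r^{-4d}.$$
Let $I$ be the set of the $M$ vectors $k\in\mathbb Z^d$ with $1\le k_1,\dots,k_{d-1}\le r$ and $\sum_jk_j=R$.

#### The signed sums

We use affine functions $\alpha_s(\theta)=\langle a_s,\theta\rangle+c_s$ for $1\le s\le t$. Each $a_s$ is supported on coordinates $2,\dots,d-1$ and has $\|a_s\|_1\le1/(8d)$, and $0\le c_s\le1$.

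Let $\psi(j)=(-1)^j\binom dj$, which is zero outside $0\le j\le d$. Define a matrix with rows $k\in I$ and columns $(s,b)$, for integers $-r\le b\le2r$, by
$$A_{k,(s,b)}=\psi\big(b-k_1-\lceil\alpha_s(k)\rceil\big).$$
Each row contains $t$ complete copies of $\psi$, and there are at most $4M$ columns.

**Lemma 8.** *The functions $\alpha_s$ can be chosen so that their coefficients are multiples of $r^{-3d}$, every $\alpha_s(k)$ with $k\in I$ is at distance at least $r^{-2d}/2$ from $\mathbb Z$, and $\|AA^\top\|_F^2=O(Mt^2)$.*

*Proof.* Choose all coefficients independently. Take $c_s$ uniform on $[0,1]$, and draw the free coordinates of $a_s$ from a fixed $C^\infty$ density supported in $[-1/(8d^2),1/(8d^2)]$.

Fix $k,k'\in I$, and let $\omega=\max_{2\le j\le d-1}|k_j-k'_j|$. Then $(AA^\top)_{k,k'}$ is a sum of $t$ independent copies of
$$X=\rho(k_1-k_1'+J),\qquad J=\lceil\alpha_s(k)\rceil-\lceil\alpha_s(k')\rceil,\qquad\rho(z)=(-1)^z\tbinom{2d}{d+z}.$$
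Since $c_s$ is uniform, $\Pr[J=j]=F(j)$, where
$$F(z)=\mathbb E\max\{0,\,1-|z-\langle a_s,k-k'\rangle|\}.$$

For $\omega\ge1$, the function $F$ is the convolution of a probability measure with our fixed density stretched by $\pm\omega$. Its $i$-th derivative is therefore $O(\omega^{-1-i})$ for $0\le i\le2d$. This gives $\mathbb EX^2=O(1/\omega)$. Up to sign, $\mathbb EX$ is a $2d$-th finite difference of $F$, so $|\mathbb EX|=O(\omega^{-1-2d})$.

We have $X=0$ unless $|k_1-k_1'|\le\omega+d+1$. For a fixed $k$, this leaves $O(1)$ indices $k'$ with $\omega=0$, and $O(\omega^{d-2})$ indices for each $\omega\ge1$. Hence
$$\mathbb E\sum_{k'}(AA^\top)_{k,k'}^2=O\Big(t^2+\sum_{\omega=1}^r\omega^{d-2}\big(t/\omega+t^2\omega^{-2-4d}\big)\Big)=O(t^2).$$
By Markov's inequality, the norm bound holds with probability at least $1/2$.

There are at most $r^{2d-4}$ distinct values $\alpha_s(k)$, and each is uniform modulo one. With probability at least $1-2r^{-4}$, all are at distance at least $r^{-2d}$ from $\mathbb Z$. Fix an outcome with both properties, and round the coefficients toward zero to multiples of $r^{-3d}$. Each $\alpha_s(k)$ moves by less than $r^{-2d}/2$, so $A$ is unchanged. ∎

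#### The dataset

Let $x$ be a vector with entries in $\{-1,0,1\}$, indexed by the columns of $A$. Write $x_s(b)$ for its entries, extended by zero to all $b\in\mathbb Z$. With $(\nabla f)(b)=f(b)-f(b+1)$, we have
$$(Ax)_k=\sum_s(\nabla^dx_s)\big(k_1+\lceil\alpha_s(k)\rceil\big).$$
Put
$$g=\lfloor1/\epsilon\rfloor,\qquad H=2^{d+1},\qquad W=4Ht,\qquad B=WR+Ht(R/2+1).$$
Also let $\varphi(i)=i+\tau i^2$ and $P(\lambda,c)=(c/R)\mathbf 1-\lambda\in\mathbb R^d$.

We place weighted points, where one unit of weight stands for $g$ records. Each point has a type in $\{1,\dots,d\}$.

- **Fences.** For $1\le s\le t$, $\sigma=\pm1$ and integers $|b|\le R/4$, place the point $P(e_1+\sigma a_s,\,b-\sigma c_s)$, of type 1. Its weight is $H$ if $\sigma=-1$, and $H+(\nabla^{d+1}x_s)(b)\ge0$ if $\sigma=1$.
- **Marks.** For $1\le j\le d$ and $1\le i\le R-1$, place the point $P(e_j,\varphi(i))$, of type $j$. Marks with $j\ge2$ have weight $W$. Marks with $j=1$ have weight $2Ht$, except that the last one has weight $Ht(3R/2+3)$.

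The differences $\nabla^{d+1}x_s$ are supported in $|b|\le R/4$ and sum to zero. The total weight $Z_j$ of type $j$ is thus independent of $x$, and $Z_1=B$. Let $Z=\sum_jZ_j=\Theta(r^{d-1})$. Choose $r$ as large as possible subject to $gZ\le n/(5d)$. Then $r=\Theta((\epsilon n)^{1/(d-1)})$, which is large because $\epsilon n\ge1/c$.

- **Anchors.** Place $\kappa-g(Z-B)$ records at $v_0=\mathbf 1$, and $\kappa-gZ_j$ records at $v_j=-e_j$ for $1\le j\le d$.

Here $\kappa$ is the largest integer for which the total number of records is at most $n-2$. Reach exactly $n-2$ by adding at most one record to each of $v_1,\dots,v_d$, and call the result $D_0(x)$. Note that $\kappa\ge(n-2-d)/(d+1)>2gZ$.

The test points are
$$y_k=\frac\tau d\Big(2k+\frac{1-\|k\|_2^2}R\,\mathbf 1\Big),\qquad k\in I,$$
and they satisfy $\|y_k\|_\infty\le\tau R$. All coordinates used lie in $[-2,2]$ and are multiples of $\tau/(dR)$. Since $4dR/\tau\le r^{7(d-1)}\le n^7$, a scaling and a translation place all these points in $U$ without changing depths.

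**Lemma 9.** *We have $\mathrm{TD}(D_0(x),0)=\kappa$ and*
$$\mathrm{TD}(D_0(x),y_k)=\kappa+g\min\{0,(Ax)_k\}.$$
*Moreover, for each $0\le j\le d$, some closed halfspace with $y_k$ on its boundary contains no anchor other than $v_j$ and holds at most $\kappa+1$ records.*

*Proof.* Let $y$ be $0$ or $y_k$. It suffices to consider halfspaces $h=\{z:\langle\theta,z-y\rangle\ge0\}$. The point $y$ lies inside the simplex spanned by the anchors, so $h$ contains an anchor. If it contains two, it holds at least $2(\kappa-gZ)>\kappa$ records. Two cases remain.

**Case 1: the only anchor in $h$ is $v_j$, with $j\ge1$.** Every point $p=P(\lambda,c)$ of type $j$ has $\lambda_j=1$, so
$$p+(1-c/R)v_0+\sum_{l\ge1,\,l\ne j}(1-\lambda_l)v_l=0.$$
All coefficients lie in $[1/(2R),2]$, and the anchors other than $v_j$ form a fixed basis. Since $\|y\|_\infty\le\tau R=o(1/R)$, the point $y$ is in the convex hull of $p$ and those anchors. Thus $h$ contains every point of type $j$, and it holds at least $\kappa$ records.

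Now take $\theta=\mathbf 1-(d+1)e_j$. Its inner product with each anchor other than $v_j$ is $-1$. For a point of any type other than $j$,
$$\langle\theta,P(\lambda,c)\rangle=-\frac cR-\sum_l\lambda_l+(d+1)\lambda_j\le\frac13-1+\frac{d+2}{8d}<-\frac13.$$
This halfspace therefore contains only $v_j$ and the points of type $j$, and it holds at most $\kappa+1$ records.

**Case 2: the only anchor in $h$ is $v_0$.** Put $w=\langle\theta,y\rangle$ and $z_j=\theta_j+w$. Missing $v_j$ means that $z_j>0$, so $\theta_j\ge-\tau R\|\theta\|_1$ for all $j$. It follows that $\sum_j\theta_j\ge\|\theta\|_1/2$. Normalize $\sum_j\theta_j=R$. Then
$$\|\theta\|_1\le2R,\qquad|w|\le2\tau R^2,\qquad|\alpha_s(\theta)|\le R/4.$$

The halfspace misses mark $(j,i)$ exactly when $\varphi(i)<z_j$. It misses fence point $(s,\sigma,b)$ exactly when $b<z_1+\sigma\alpha_s(\theta)$. If $m(h)$ is the total weight of the missed marks and fence points, then $h$ holds exactly
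$$\kappa+g(B-m(h))\tag{6}$$
records. By telescoping, the part of $m(h)$ that depends on $x$ is
$$-\sum_s(\nabla^dx_s)\big(\lceil z_1+\alpha_s(\theta)\rceil\big),\tag{7}$$
and its absolute value is at most $Ht$.

Let $i_j$ be the number of missed marks of type $j$. Then $i_j\le\varphi(i_j)<z_j$. Since $\sum_jz_j=R+dw<R+1$, we have $\sum_ji_j\le R$.

*Case 2a: $\sum_ji_j\le R-1$.* We claim that $m(h)\le B$. If $i_1=R-1$, only points of type 1 are missed, and their total weight is $B$.

Otherwise, $z_1\le\varphi(i_1+1)<i_1+3/2$. The two fences with index $s$ together miss fewer than $2z_1+2+R/2$ points, hence at most $2i_1+4+R/2$. The missed weight of type 1 is then at most
$$2Hti_1+Ht(2i_1+4+R/2)+Ht=W(i_1+1)+Ht(R/2+1).$$
Adding $W\sum_{j\ge2}i_j$ proves the claim. By (6), $h$ holds at least $\kappa$ records.

The direction $\theta=(R-\frac12,\frac1{2d-2},\dots,\frac1{2d-2})$ falls under this case. Among the marks and fence points it misses exactly those of type 1, so it holds exactly $\kappa$ records.

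*Case 2b: $\sum_ji_j=R$.* The positive numbers $z_j-i_j$ add up to $dw$. Hence both $z$ and $\theta$ are within $O(\tau R^2)$ of $i=(i_1,\dots,i_d)$. Summing the inequalities $z_j>\varphi(i_j)$ gives $dw>\tau\|i\|_2^2$, which is impossible if $y=0$. If $y=y_k$, then
$$dw=\tau\big(\|i\|_2^2+1-\|i-k\|_2^2+2\langle k,\theta-i\rangle\big).$$
Therefore $\|i-k\|_2^2<1+O(\tau R^3)<2$. The integer vectors $i$ and $k$ have the same coordinate sum, so $i=k$.

The margin in Lemma 8 now gives $\lceil z_1\pm\alpha_s(\theta)\rceil=k_1+\lceil\pm\alpha_s(k)\rceil$, and these two integers add up to $2k_1+1$. Each pair of fences thus misses exactly $2k_1+1+R/2$ points. Together with (7), this gives $m(h)=B-(Ax)_k$. By (6), $h$ holds $\kappa+g(Ax)_k$ records.

Finally, Case 2b does occur for $y=y_k$. The choice $\theta_j=k_j+\tau(k_j^2-\|k\|_2^2/d)$ has coordinate sum $R$, and for every $j$ it gives
$$z_j-\varphi(k_j)=\frac\tau d\big(1+2\langle k,\theta-k\rangle\big)>0.$$
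Taking the minimum over all cases proves the lemma. ∎

#### What the region reveals

Let $D(x)$ be $D_0(x)$ with two more records at $0$. Run the mechanism on $D(x)$, and let $S_k$ be the indicator that $y_k\in K$.

**Lemma 10.** *If $(Ax)_k\ge0$, then $\Pr[S_k=1]\ge0.2$. If $g(Ax)_k<-\Delta$, then $\Pr[S_k=1]\le0.1$.*

*Proof.* Suppose that $(Ax)_k\ge0$. Move the two extra records to $y_k$, which then has depth $\kappa+2$.

Take any $y'\ne y_k$. Since $\sum_lv_l=0$ and the anchors span $\mathbb R^d$, the vector $y_k-y'$ is a nonnegative combination of anchors that omits some $v_j$. Let $\theta$ be the normal of the halfspace constructed for $v_j$ in the proof of Lemma 9. It satisfies $\langle\theta,v_l\rangle<0$ for all $l\ne j$, so $\langle\theta,y'\rangle>\langle\theta,y_k\rangle$.

The parallel halfspace through $y'$ is thus smaller, and it excludes the two extra records. So $y'$ has depth at most $\kappa+1$, and $y_k$ is the unique median. Condition 1 and group privacy now give, on $D(x)$,
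$$\Pr[S_k=0]\le0.1e^2+(1+e)\delta\le0.8.$$

For the second assertion, the origin has depth $\kappa+2$ in $D(x)$, while $y_k$ has depth at most $\kappa+2+g(Ax)_k$. Condition 2 applies. ∎

#### Completing the proof

Draw the entries of $x$ independently, equal to $1$ and to $-1$ with probability $\gamma/2$ each, and zero otherwise. Here $\gamma\le1/2$ is a small constant fixed below, and the implied constants do not depend on it. We take $r$ large enough that $\gamma t\ge1$. We bound $\mathbb E\langle S,Ax\rangle$ from both sides.

The variable $X=(Ax)_k$ is symmetric, with $\mathbb EX^2=\Theta(\gamma t)$ and $\mathbb EX^4=O(\gamma^2t^2)$. Hölder's inequality gives $\mathbb E|X|=\Omega(\sqrt{\gamma t})$. By Lemma 10,
$$\mathbb E[S_kX]\ge0.2\,\mathbb EX_+-0.1\,\mathbb EX_--\Delta/g=\mathbb E|X|/20-\Delta/g.$$
Summing over $k$, we obtain for a constant $c_1>0$ that
$$\mathbb E\langle S,Ax\rangle\ge M\big(c_1\sqrt{\gamma t}-\Delta/g\big).\tag{8}$$

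For the upper bound, changing one entry $x_i$ between $0$ and $\pm1$ replaces at most $2^dg$ records. By group privacy, the two laws of $S$ are $(2^d,\gamma)$-indistinguishable once $\delta/\epsilon$ is small enough. Let $\pi_i=\Pr[x_i\ne0\mid S]$. Since $\mathbb E\pi_i=\gamma$, we have $\mathbb E[\pi_i\mid x_i=0]\le2\gamma$. Therefore
$$\mathbb E\pi_i^2=\gamma\,\mathbb E[\pi_i\mid x_i\ne0]\le\gamma\big(2\gamma e^{2^d}+\gamma\big)=O(\gamma^2).$$
As $|\mathbb E[x_i\mid S]|\le\pi_i$, it follows that $\mathbb E\|\mathbb E[x\mid S]\|_2^2=O(\gamma^2M)$.

Split the singular value decomposition as $A=A'+A''$, where $A'$ keeps the singular values that are at most $\gamma^{-1/4}\sqrt t$. By Lemma 8,
$$\|A''\|_F^2\le\frac{\|AA^\top\|_F^2}{\gamma^{-1/2}t}=O(\gamma^{1/2}Mt).$$
Using $\|S\|_2\le\sqrt M$ and the Cauchy–Schwarz inequality, we get
$$\mathbb E\langle S,A'x\rangle=\mathbb E\big\langle S,A'\,\mathbb E[x\mid S]\big\rangle=O(\gamma^{3/4}M\sqrt t),$$
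$$\mathbb E\langle S,A''x\rangle\le\sqrt{M\gamma}\,\|A''\|_F=O(\gamma^{3/4}M\sqrt t).$$

Comparing with (8) gives $\Delta/g\ge(c_1-O(\gamma^{1/4}))\sqrt{\gamma t}$. Fix $\gamma$ so that the first factor is at least $c_1/2$, and then take $c$ small enough for all the requirements above. We conclude that
$$\Delta=\Omega(g\sqrt t)=\Omega\big(r^{(d-2)/2}/\epsilon\big)=\Omega(E_d(n,\epsilon)).\qquad∎$$

## B Utility Analysis

We compare TangentRR with the route through halfspace counts. Suppose all such counts are known within $A$. The points whose halfspaces all have estimates at least $\kappa-A$ then form a set between $T_\kappa$ and $T_{\kappa-2A}$. Fact 1 gives $A=\tilde O(\sqrt{n/\epsilon})$.

For small constant privacy parameters, Muthukrishnan and Nikolov [10] show that releasing all halfspace counts requires error $\Omega(n^{1/2-1/(2d)})$, even when the possible record locations are public. Theorem 1 improves on this barrier by a polynomial factor for every $d\ge2$. Its exponent is that of halfspace counting in one dimension fewer.

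Gao and Sheffet [16] efficiently approximate a depth region when it may also be scaled by $1\pm\alpha$. Their depth loss grows polynomially in $1/\alpha$, so their bound gives no guarantee for exact containment. Theorem 1 needs no scaling and works at any prescribed depth. Conversely, Theorem 3 does not apply to their relaxed notion, under which the region may contain shallow points.

## C Related Work

The problem comes from Sun et al. [2] and Humphries et al. [3], and the post hoc design follows [3]. Private point estimates of multivariate medians are studied in [5, 6, 21]. Private confidence sets for population parameters [22, 23] also account for sampling error, whereas our guarantee holds for each fixed dataset.

Our upper bound relies on pure-DP query release [8, 9] and adapts the relative-error framework of [13]. The nets and links in Lemma 7 follow Matoušek's discrepancy bound [14], which Muthukrishnan and Nikolov [10] brought to privacy for public locations. The sampling bound on net sizes is Dudley's argument [15]. The reduction to tangent halfspaces and thin strips is what yields the rate for depth regions.

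In the lower bound, the marks resemble the construction of a depth region of quadratic complexity by Agarwal, Sharir and Welzl [17]. Finite differences [18] and fourth-moment trace bounds [19] are tools from discrepancy theory, and the correlation argument is in the style of fingerprinting [20]. Lemma 9 embeds the signed sums at exactly the maximum depth, which is what makes these tools apply to the median.
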